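# Recovering hidden domains from heavily perturbed statistics - a classification by forbidden gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed planted partition model, a tournament on $n$ objects hides several domains. Each domain is a noisy copy of a linear order, and comparisons between domains are unreliable. We allow each domain to carry an unknown member of an arbitrary fixed hereditary class $\mathcal F$ of tournaments or graphs, and we determine how accurately the domains can be found. The answer depends on one parameter $\varphi(\mathcal F)$: the number of vertices that can be attached arbitrarily to a long transitive set (a clique or an independent set, for graphs) without leaving the class.

If $\varphi$ is finite, a polynomial-time algorithm recovers, with high probability, every domain of size at least $\kappa\sqrt n$, for any fixed $\kappa>0$. It adds no false vertex and misses $O(1)$ vertices, or none if $\varphi=0$. It tolerates any number of domains and a semi-random adversary, at every fixed heterogeneity level above 1. If pairs between domains are fair coins and each domain has a uniform noise rate, it misses at most $\varphi$ vertices per domain, and no algorithm can guarantee fewer errors.

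If $\varphi$ is infinite, the partition is not identifiable. For a single domain from a proper class, the optimal error is then $\Theta(\log n)$. Polynomial time achieves error $\kappa\sqrt n$ but, under the planted clique conjecture, not $n^{1/2-\eta}$ for any fixed $\eta>0$. For tournaments, $\varphi$ is finite exactly when the class omits a two-colourable tournament.

## 1 Introduction

### 1.1 Background

Pairwise preferences are often meaningful only within categories that are not known in advance. Choromanski [1] modelled this by a tournament whose vertices are split into hidden *domains*. Inside a domain, an edge contradicts a hidden ranking with probability at most $p_u$. Between domains, each direction has probability at least $p_m$. The ratio $p_m/p_u$ is the *heterogeneity level*. The algorithm of [1] finds an approximately pure partition when the number of domains is bounded and the heterogeneity level is large in terms of that number.

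Its key step does not rely on the ranking itself. It uses the absence of a small subtournament, called a *gadget*, which forces two large sets with almost all edges directed one way. The paper closes by proposing this as a general way to find nonrandom parts of a random-looking network, and by asking for an undirected version.

This raises a basic question. Suppose that we know nothing about the domains except that they avoid some gadgets. Preferences within a domain might, for example, contain many cycles. *For which gadgets can the domains be recovered, and with how many mistakes?*

### 1.2 Our contribution - arbitrary hereditary domains

We answer this question for every hereditary class of tournaments or graphs.

There is a simple obstacle. Suppose the class allows $t$ vertices to be attached in every possible way to a long transitive set. If they are attached at random, they look like outsiders and cannot be found. Let $\varphi$ be the largest such $t$. When $\varphi$ is finite, we show that this obstacle accounts for the loss up to a constant. In the *unbiased model*, where pairs between domains are fair coins and noise is uniform within each domain, it accounts for the loss exactly.

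The table gives the optimal worst-case number of misclassified vertices in a domain of size at least $\kappa\sqrt n$. The class, $\kappa$ and the noise bounds $p_u<p_m$ are fixed.

| Class | Unlimited time | Polynomial time |
|---|---|---|
| $\varphi=0$ | $0$ | $0$ |
| $0<\varphi<\infty$, unbiased model | $\varphi$ | $\varphi$ |
| $0<\varphi<\infty$, semi-random adversary | $\Theta(1)$ | $\Theta(1)$ |
| $\varphi=\infty$, many domains | $\Theta(n)$ | $\Theta(n)$ |
| $\varphi=\infty$, proper class, one domain | $\Theta(\log n)$ | $n^{1/2-o(1)}$ |

Only the lower bound in the last cell assumes the planted clique conjecture. Under the same conjecture, the size threshold $\sqrt n$ has the right exponent for every class.

The model of [1] is the case of transitive tournaments, for which $\varphi=0$. The classification also covers the planted subgraph problem with an unknown pattern. For instance, an arbitrary planar graph of size $\kappa\sqrt n$ hidden in $G(n,1/2)$ can be found up to two vertices, and two is optimal. For an arbitrary bipartite graph, the polynomial-time error is $n^{1/2-o(1)}$ under the conjecture.

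### 1.3 Related work - planted structures and semi-random models

Alon, Krivelevich and Sudakov [4] find a planted clique of size $\kappa\sqrt n$. Kunisky, Spielman, Wein and Yu [18] prove the analogous result for one noiseless transitive subtournament, and they study approximate recovery of a noisy one. Recent work treats an arbitrary planted graph whose isomorphism type is known [10, 16, 19]. Planted bipartite and $r$-colourable graphs are treated in [17, 20] under further assumptions. Here the planted structures are unknown, there may be many of them, and one theorem covers all classes.

Our adversary is in the tradition of Blum and Spencer [8] and Feige and Kilian [12]. We borrow several ideas:

- nuclear norm programs for planted structures [5, 9];
- removing clusters one at a time [2];
- shrinking the instance by guessing a few vertices [4];
- products of adjacency rows, used for semi-random cliques in [7];
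- the Erdős–Hajnal embedding argument [11], on which [1] is built.

The link between forbidden bipartite patterns and approximate low rank comes from [3, 21]. Fox, Gishboliner, Shapira and Yuster [13] showed that two-colourability is the dividing line for polynomial bounds in the removal lemma for tournaments. We find the same dividing line for recovery.

The rest of the paper is arranged as follows:

- Section 2 defines the model and the parameter $\varphi$.
- Section 3 gives the algorithm.
- Section 4 states the theorems.
- Section 5 lists open problems.
- The Appendix contains the proofs.

## 2 The model

### 2.1 Planted partition model with hereditary domains

A *structure* is a square matrix $G$ with entries $\pm1$ and with $+1$ on the diagonal. Off the diagonal it is either symmetric (a graph) or skew-symmetric (a tournament). We fix one of the two kinds throughout, and write $G_u$ for row $u$.

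The class $\mathcal F$ is closed under isomorphisms and induced substructures, and it has arbitrarily large members. It is *proper* if it omits some structure.

Fix constants $0\le p_u<p_m\le 1/2$. A set $V$ of $n$ vertices is partitioned into domains of arbitrary sizes, possibly singletons. Each domain carries a member of $\mathcal F$, whose entries we denote by $G_{uv}$. These choices are made first. In the *heterogeneous model*, the input structure $A$ is then generated as follows, independently for each pair.

- A pair inside a domain is *locked* to its true sign with probability $1-p_u$.
- A pair between domains is locked to $+1$ with probability $p_m$, and to $-1$ with probability $p_m$.

An adversary sees all of this and assigns the remaining pairs as it likes. Diagonal entries count as locked to $+1$.

The adversary can simulate any independent, pair-dependent probabilities within the bounds $p_u$ and $p_m$. So the planted partition and majority-voting models of [1] are included. The condition $p_u<p_m$ is necessary: a domain whose signs are flipped at rate $p_m$ is also a legal outcome for a collection of singletons.

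The *unbiased model* is the special case in which pairs between domains are independent fair coins, and each pair inside domain $i$ is flipped independently with an unknown probability $p_i\le p_u<1/2$.

An algorithm outputs disjoint sets. Its *error* on a domain $S$ is the least value of $|E\triangle S|$ over the output sets $E$. An instance has *one domain* if all its other domains are singletons.

### 2.2 Free vertices

A *$\sigma$-chain* is a sequence of distinct vertices $x_1,\dots,x_h$ with $G_{x_ix_j}=\sigma$ for all $i<j$. Thus a chain is a transitive set, a clique or an independent set. Distinct vertices $u_1,\dots,u_t$ outside the chain *spell* the word whose $j$-th letter is $(G_{u_1x_j},\dots,G_{u_tx_j})$.

**Definition 1.** The *free number* $\varphi(\mathcal F)$ is the supremum of all $t$ such that every word over the alphabet $\{\pm1\}^t$ is spelled in some member of $\mathcal F$.

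Ramsey's theorem gives $\varphi\ge0$. Lemma 2(b) below gives the following descriptions.

- For tournaments, $\varphi=0$ exactly when $\mathcal F$ omits a tournament that becomes transitive after one vertex is deleted.
- For tournaments, $\varphi<\infty$ exactly when $\mathcal F$ omits a *two-colourable* tournament, that is, a union of two transitive sets.
- For graphs, $\varphi<\infty$ exactly when $\mathcal F$ omits a bipartite graph, a co-bipartite graph and a split graph.

Disjoint unions of cliques have $\varphi=0$. Forests and cographs have $\varphi=1$, planar graphs have $\varphi=2$, and graphs of treewidth at most $k$ have $\varphi=k$. Triangle-free graphs and perfect graphs have $\varphi=\infty$.

## 3 The Algorithm

Put
$$\tau=1-\frac{p_u+p_m}{2},\qquad \gamma=\frac{p_m-p_u}{2},\qquad \rho=\frac{\gamma}{64},\qquad \nu=\frac\gamma{20}.$$
Then $1-p_u=\tau+\gamma$ and $1-p_m=\tau-\gamma\ge1/2$. For a sign $\sigma$, let $Z^\sigma_{uv}=\mathbf 1[A_{uv}=\sigma]$. The constants $q_1,q_2,K_2,Q$ are chosen in the Appendix.

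The algorithm repeatedly uses one convex program. For $R,Y\subseteq V$, the call $\mathit{Fit}(R,Y,\lambda)$ returns, for each sign $\sigma$, a matrix $N^\sigma\in[0,1]^{R\times Y}$ that maximizes
$$\sum_{i\in R,\,j\in Y}(Z^\sigma_{ij}-\tau)N_{ij}-\lambda\|N\|_* ,$$
where $\|\cdot\|_*$ is the nuclear norm.

A *star* of a square matrix $N$ is a set $\{j:N_{ij}>\theta\}$ or $\{j:N_{ji}>\theta\}$ with $0<\theta<1$. There are at most $2n^2$ nonempty stars. A pattern $c\in\{\pm1\}^Y$ *covers* a vertex $w$ if $A_{wj}=c_j$ for at least $\tau|Y|$ columns $j\in Y$.

> **Algorithm 1 - GadgetClustering**
> Set $V'=V$. While $\mathit{Seeds}(V')$ contains a set $B$ with $|B|\ge n^{1/3}$ that passes $\mathit{Test}$:
> 1. let $Y=\mathit{Certify}(\mathit{Grow}(B))$;
> 2. output $\mathit{Complete}(Y)$;
> 3. delete $Y$ from $V'$.

> **Algorithm 2 - Seeds**$(V')$
> For all distinct $x_1,\dots,x_{q_1}$, each sign $\sigma$ and each integer $1\le\lambda\le n$:
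> 1. let $U$ be the set of $v\in V'\setminus\{x_1,\dots,x_{q_1}\}$ with $A_{x_iv}=\sigma$ for at least $\tau q_1$ indices $i$;
> 2. list all stars of the two matrices returned by $\mathit{Fit}(U,U,\lambda)$.

> **Algorithm 3 - Test**$(B)$
> Run $\mathit{Fit}(B,B,\sqrt{|B|}\log n)$. Pass if the entries of $N^++N^-$ sum to at least $(1-3\rho)|B|^2$.

> **Algorithm 4 - Grow**$(B)$
> A *candidate* is the coordinatewise majority, on the columns $B$, of $q_2$ rows of $A$, with repetitions allowed. Return a largest set of vertices that can be covered by $K_2$ candidates.

> **Algorithm 5 - Certify**$(Y)$
> For each $R\subseteq V$ with $|R|=Q$:
> 1. run $\mathit{Fit}(R,Y,2\sqrt{|Y|})$;
> 2. choose $c\in\{\pm1\}^Y$ to maximize $\sum_{u\in R,\,j\in Y}N^{c_j}_{uj}$, one column at a time;
> 3. keep $c$ if this sum is at least $(1-2\nu)Q|Y|$.
>
> Return all vertices covered by a kept pattern.

*Seeds* and *Test* find a set that lies mostly in one domain. *Grow* extends it to that domain, up to $O(\log n)$ vertices.

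The adversary can use unlocked pairs to make a majority of rows imitate an outsider. *Certify* therefore keeps only patterns that are provably close to a true row. Its output has no outsiders and misses $O(1)$ vertices.

*Complete* looks for these last vertices. Its two versions, for $\varphi=0$ and for the unbiased model, are given in Sections 6.6 and 6.7. In all other cases it returns its input.

## 4 Main theoretical results

Throughout, $\mathcal F,p_u,p_m$ and $\kappa>0$ are fixed. Constants and running-time exponents may depend on them. "With high probability" means with probability $1-o(1)$, uniformly over instances and adversaries.

**Theorem 1.** *Let $\varphi(\mathcal F)<\infty$. There are a constant $e$ and a polynomial-time algorithm such that, in the heterogeneous model, the following hold with high probability.*

1. *Every output set is contained in a domain.*
2. *The error is at most $e$ on every domain of size at least $\kappa\sqrt n$.*

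*If $\varphi(\mathcal F)=0$, one can take $e=0$.*

**Theorem 2.** *In the unbiased model, Theorem 1 holds with $e=\varphi(\mathcal F)$.*

The next theorem applies also when the free number is infinite.

**Theorem 3.** *Let $\mathcal F$ be proper, and consider the heterogeneous model with one domain. With high probability, a polynomial-time algorithm has error at most $\kappa\sqrt n$, and an exhaustive search has error $O(\log n)$.*

The *planted clique conjecture* concerns $G(N,1/2)$ and the same graph with a planted clique of size $\lfloor N^{1/2-\eta}\rfloor$. It states that, for every fixed $0<\eta<1/2$, no polynomial-time algorithm distinguishes the two with constant advantage.

**Theorem 4.** *The following hold already in the unbiased model with no flips. Let $\sqrt n\le s\le n/2$.*

*(a) Let $t\le\varphi(\mathcal F)$ be a fixed integer. Every algorithm has error at least $t$, with high probability, on some instance with one domain of size $s$.*

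*(b) Let $\varphi(\mathcal F)=\infty$. Every algorithm has error $\Omega(\log n)$, with high probability, on some instance with one domain of size $s$. If several domains are allowed, then on some instance it has error at least $\lfloor n/2\rfloor/2$ on some domain, with probability at least $1/2$.*

*(c) Assume the planted clique conjecture and fix $0<\eta<1/2$. No polynomial-time algorithm recovers every single domain of size $m=\lfloor n^{1/2-\eta}\rfloor$ with error at most $m/20$, with high probability. If $\varphi(\mathcal F)=\infty$, none recovers every single domain of size at least $\sqrt n$ with error at most $n^{1/2-\eta}$, with high probability.*

## 5 Conclusions and future work

The free number decides whether domains can be recovered exactly, up to a constant, or not at all. In the unbiased model, a finite free number is the exact minimax error, and polynomial time attains it.

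We have not determined the best constant $e$ against the adversary when $0<\varphi<\infty$. It may depend on $p_u$ and $p_m$. Our running-time exponents are large, and we do not know whether they can be made independent of the class. It would also be interesting to extend the classification to comparisons among three or more objects.

## 6 Appendix

### 6.1 Tools

We assume that $n$ is large. For a matrix $N$, let $|N|$ be the sum of the absolute values of its entries and $\|N\|$ its spectral norm. We use three standard facts about the nuclear norm:

- $|\langle W,N\rangle|\le\|W\|\,\|N\|_*$;
- $\|N\|_*\le\sqrt{\operatorname{rank}N}\,\|N\|_F$;
- zeroing the off-diagonal blocks of $N$ does not increase $\|N\|_*$.

Besides the inequality of Hoeffding and the theorem of Ramsey, we need four known results.

**(T1)** ([11]; for tournaments see also [1].) For every structure $H$ and $\epsilon>0$ there is $c>0$ with the following property. Every sufficiently large $H$-free structure on $m$ vertices has disjoint sets $X,Y$, each of size at least $cm$, such that one sign occupies at least a $1-\epsilon$ fraction of $X\times Y$.

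**(T2)** ([15].) Let a set of vectors in $\{\pm1\}^m$ have VC-dimension at most $d$, and let any two of them differ in at least $\delta m$ places. Then its size is bounded in terms of $d$ and $\delta$.

**(T3)** ([22, Theorem 4.4.5], applied to the two triangles of the matrix.) Let $W$ be an $m\times m$ matrix with centred entries in $[-1,1]$, independent across unordered pairs of indices. Then $\|W\|\le C_0(\sqrt m+u)$ with probability at least $1-4e^{-u^2}$, where $C_0$ is absolute.

**(T4)** ([6, 14].) Fix $\epsilon>0$. Given $D\in[-1,1]^{m\times m}$, one can find in polynomial time sets $X,Y$ that maximize $\sum_{X\times Y}D_{ij}$ up to an additive $\epsilon m^2$.

### 6.2 Properties of the random input

Let $M^\sigma_{uv}=1$ if $u,v$ share a domain and $G_{uv}=\sigma$, and let $M^\sigma_{uv}=0$ otherwise. Define a $0/1$ matrix $L^\sigma$ as follows.

- Where $M^\sigma=1$, it indicates that the entry is locked.
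- Where $M^\sigma=0$, it indicates that the entry is not locked to $-\sigma$.

Where $M^\sigma=1$ we have $Z^\sigma\ge L^\sigma$ and $\mathbb EL^\sigma\ge\tau+\gamma$. Where $M^\sigma=0$ we have $Z^\sigma\le L^\sigma$ and $\mathbb EL^\sigma\le\tau-\gamma$.

Put $W^\sigma=L^\sigma-\mathbb EL^\sigma$. Suppose that a matrix $D$ is nonpositive where $M^\sigma=1$ and nonnegative where $M^\sigma=0$. Then, whatever the adversary does,
$$\langle Z^\sigma-\tau,D\rangle\le-\gamma|D|+\langle W^\sigma,D\rangle. \tag{1}$$

For distinct $x_1,\dots,x_q$ in a domain $S$, let $O(x,\sigma)$ be the set of $v\notin S$ for which at most $(1-\tau)q$ of the entries $(x_i,v)$ are locked to $-\sigma$.

**Lemma 1.** *Fix $q$. There is $\ell=O(\log n)$ such that the following hold with high probability.*

*(a) If $X,Y$ lie in one domain and $|X|,|Y|\ge\ell$, then at least a $\tau+7\gamma/8$ fraction of $X\times Y$ is locked.*

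*(b) Suppose $|X|,|Y|\ge\ell$ and no distinct $x\in X$, $y\in Y$ share a domain. Then for every $c\in\{\pm1\}^Y$, we have $A_{xy}=c_y$ on at most a $\tau-7\gamma/8$ fraction of $X\times Y$.*

*(c) Every set $O=O(x,\sigma)$ has size at most $2e^{-2\gamma^2q}n$. For every nonempty $T$ avoiding $x_1,\dots,x_q$, the restrictions of $W^\pm$ to $(T\cup O)^2$ have norm at most $C_0\sqrt{|O|}+O(\sqrt{|T|\log n})$. For every nonempty $T$, their restrictions to $T^2$ have norm $O(\sqrt{|T|\log n})$.*

*Proof.* In (a), count the locked entries. In (b), count the entries locked to $-c_y$; the diagonal is a fraction at most $1/\ell$. For fixed $X,Y,c$, Hoeffding's inequality bounds the failure probability by $\exp(-\Omega(\gamma^2|X||Y|))$. There are at most $(2n)^{|X|+|Y|}$ choices of given sizes, and $|X||Y|\ge\ell(|X|+|Y|)/2$. A union bound finishes (a) and (b).

In (c), each $v\notin S$ belongs to $O$ independently with probability at most $e^{-2\gamma^2q}$. This gives the size bound. The set $O$ is determined by the pairs meeting $\{x_1,\dots,x_q\}$. Condition on those pairs, apply (T3) with $u^2=(q+3)|T|\ln n$, and take a union bound over $x,\sigma,T$. The last claim is proved in the same way, without $O$. ∎

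We also use $n^{O(1)}$ *fixed sums* $\sum_{j\in J}f_j$. Here $J$ is a subset of a domain $S$ with $|S|\ge n^{1/3}/2$, and $f_j$ is a bounded function of the random outcomes on the pairs joining $j$ to a set $U$ of bounded size. The sets $J,U$ and the functions do not depend on the random outcomes. The terms with $j\notin U$ are independent. So, with high probability, all these sums are within $o(|S|)$ of their means.

Until Section 6.9 we assume this event and the event of Lemma 1. They hold simultaneously for all the sets that the algorithm may choose.

### 6.3 Consequences of the free number

**Lemma 2.** *(a) Let $\varphi<\infty$. For every $\delta>0$ there is $K(\delta)$ with the following property. For every $G\in\mathcal F$ and every set $Y$ of columns, the rows split into at most $K(\delta)$ classes, within which any two rows differ on at most $\delta|Y|$ columns of $Y$.*

*(b) Let $t\le\varphi$. There are a structure $F$ on $t$ vertices and a sign $\sigma$ such that $\mathcal F$ contains every structure made of $F$, a $\sigma$-chain, and arbitrary signs between them. If $\varphi=\infty$, there are signs $\sigma,\sigma'$ such that $\mathcal F$ contains every structure made of a $\sigma$-chain, a $\sigma'$-chain, and arbitrary signs between them.*

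*Proof.* (a) Let $t=\varphi+1$, and let $w$ be a word of length $h$ over $\{\pm1\}^t$ that is never spelled. Choose $r$ with $2^r>h+t$.

A sufficiently large shattered set of columns contains a chain $x_1,\dots,x_{h+r}$. Every sign pattern on $x_1,\dots,x_h$ is then realized by at least $2^r$ rows. So we can choose distinct $u_1,\dots,u_t$, outside $\{x_1,\dots,x_h\}$, that spell $w$. This is impossible, so the VC-dimension is bounded.

Take a maximal set of rows that pairwise differ on more than $\delta|Y|/2$ columns of $Y$. Its size is bounded by (T2). Assign every row to a nearest member of this set.

(b) If the first claim fails, each of the finitely many pairs $(F,\sigma)$ has a word whose realization is not in $\mathcal F$. By heredity, the concatenation of these words is never spelled. This contradicts $t\le\varphi$.

If $\varphi=\infty$, then as $t$ grows the structures $F$ contain arbitrarily long chains. One pair of signs occurs for infinitely many $t$, and heredity gives the second claim. ∎

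**Lemma 3.** *Let $\mathcal F$ be proper. There is $c_0>0$ such that every subset $U$ of a domain with $|U|\ge\ell/c_0$ contains a* dense pair*: disjoint sets $X,Y$ with $|X|=|Y|\ge c_0|U|$ such that $A$ has one sign on at least a $\tau+\gamma/2$ fraction of $X\times Y$.*

*Proof.* Apply (T1) to the true structure on $U$, with $\epsilon=\gamma/8$. By averaging, pass to subsets of equal size without lowering the density. Now apply Lemma 1(a). ∎

### 6.4 The convex program

In this section we omit the sign from $Z,M,W,N$, and restrict the matrices to the rows and columns in use.

**Lemma 4.** *Let $N$ be returned by $\mathit{Fit}(R,Y,\lambda)$, where $\lambda\ge\|W\|$. For every $P\in[0,1]^{R\times Y}$,*
$$\gamma|N-M|\le2|P-M|+2\lambda\|P\|_* .$$

*Proof.* Optimality gives
$$\langle Z-\tau,N-M\rangle\ge-|P-M|+\lambda\|N\|_*-\lambda\|P\|_*.$$
Write $N-M=N-P+(P-M)$ in the noise term of (1). This gives
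$$\langle Z-\tau,N-M\rangle\le-\gamma|N-M|+\lambda\|N\|_*+\lambda\|P\|_*+|P-M|.$$
Compare the two bounds. ∎

**Lemma 5.** *Let $\varphi<\infty$. Uniformly over $|B|\ge n^{1/3}/3$, the output of $\mathit{Fit}(B,B,\sqrt{|B|}\log n)$ satisfies $|N-M|=o(|B|^2)$.*

*Proof.* The penalty exceeds $\|W\|$ by Lemma 1(c). Fix $\delta>0$. In each diagonal block $B\cap S$ of $M$, replace every row by a representative of its class from Lemma 2(a).

The resulting matrix $P$ satisfies $|P-M|\le\delta|B|^2$. Its blocks have rank at most $K(\delta)$, so $\|P\|_*\le\sqrt{K(\delta)}\,|B|$. Lemma 4 gives $\gamma|N-M|\le(2\delta+o(1))|B|^2$. Since $\delta$ was arbitrary, the claim follows. ∎

The next lemma makes no assumption on the class or on the domain sizes.

**Lemma 6.** *Let $N$ be returned by $\mathit{Fit}(U,U,\lambda)$, and suppose its objective value is positive. Then some star of $N$ has size at least $\lambda/2$ and has at most an $8\|W\|/(\gamma\lambda)$ fraction of its vertices outside one domain.*

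*Proof.* Positivity gives $\lambda\|N\|_*<|N|$. Let $N'$ be obtained from $N$ by zeroing the entries between domains. Since $\|N'\|_*\le\|N\|_*$, optimality gives $\langle Z-\tau,N-N'\rangle\ge0$. By (1),
$$\gamma|N-N'|\le2\|W\|\,\|N\|_*\le 2\|W\|\,|N|/\lambda. \tag{2}$$

For $\theta\in(0,1)$, view $\{(i,j):N_{ij}>\theta\}$ as a bipartite graph between rows and columns. Call an edge *light* at level $\theta$ if both its ends have degree below $\lambda/2$. Let $\Pi$ be the indicator of the pairs that are light at some level.

The stars of a given row, or of a given column, are nested. Hence all row and column sums of $\Pi$ are below $\lambda/2$, and $\|\Pi\|\le\lambda/2$. The number of light edges, integrated over $\theta$, is therefore at most
$$\langle\Pi,N\rangle\le\lambda\|N\|_*/2<|N|/2.$$

The number of all edges integrates to $|N|$. So the total size of the stars of size at least $\lambda/2$ integrates to at least $|N|/2$. The total number of their vertices outside the domain of the centre integrates to at most $2|N-N'|$. Averaging and (2) finish the proof. ∎

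### 6.5 Proof of Theorem 1: a bounded number of missing vertices

**Lemma 7 (Seeds).** *Let $\mathcal F$ be proper. There are constants $c>0$ and $q_1$ with the following property. If a domain has $m\ge\kappa\sqrt n$ vertices in $V'$, then $\mathit{Seeds}(V')$ contains a set of size at least $cm$ with at most a $\rho$ fraction of its vertices outside some domain.*

*Proof.* Let $S$ be the given domain. Take a dense pair $X,Y\subseteq S\cap V'$, of sign $\sigma$. Let $x_1,\dots,x_{q_1}$ be the rows of $X$ with the most entries $\sigma$ in $Y$. Their average density is at least $\tau+\gamma/2$. So the set $U$ built from them contains at least $\gamma|Y|/2$ vertices of $Y$.

By Lemma 3, $U\cap S$ contains a second dense pair. Its sides have size $b\ge c_1m$, where $c_1=\gamma c_0^2/2$. Put $\lambda=\lfloor\gamma c_1m/4\rfloor$. For the sign of this pair, its indicator matrix has objective value at least
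$$\gamma b^2/2-\lambda b\ge\gamma b^2/4>0.$$
So Lemma 6 applies.

We have $U\subseteq(S\cap V')\cup O(x,\sigma)$. By Lemma 1(c), the norm of $W^\pm$ on $U\times U$ is at most
$$C_0e^{-\gamma^2q_1}\sqrt{2n}+o(m).$$
Since $m\ge\kappa\sqrt n$ and $c_1$ does not depend on $q_1$, this is at most $\rho\gamma\lambda/8$ for a large constant $q_1$. Lemma 6 gives the required star. ∎

For the rest of this section, $\varphi<\infty$. In particular, $\mathcal F$ is proper.

**Lemma 8 (Test).** *Let $|B|\ge n^{1/3}$. If at most a $\rho$ fraction of $B$ is outside some domain, then $B$ passes. If $B$ passes, then at most a $4\rho=\gamma/16$ fraction of $B$ is outside some domain.*

*Proof.* Let $\beta_S=|B\cap S|/|B|$. By Lemma 5, the tested sum equals $(\sum_S\beta_S^2+o(1))|B|^2$. Now use $\max_S\beta_S^2\le\sum_S\beta_S^2\le\max_S\beta_S$. ∎

**Lemma 9 (Grow).** *There are constants $q_2,K_2$ with the following property. If $|B|\ge n^{1/3}$ and $|B\setminus S|\le\gamma|B|/16$ for a domain $S$, then $Y=\mathit{Grow}(B)$ satisfies $|Y\triangle S|=O(\log n)$.*

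*Proof.* Let $B_0=B\cap S$, $\delta=\gamma^2/100$ and $K_2=K(\delta)$. Choose $q_2$ odd with $e^{-2\gamma^2q_2}\le\gamma/50$.

A vertex covered by a pattern agrees with it on at least $(\tau-\gamma/16)|B_0|$ columns of $B_0$. By Lemma 1(b), each pattern covers fewer than $\ell$ vertices outside $S$. Hence $|Y\setminus S|\le K_2\ell$.

Split the rows of $S$ into classes by Lemma 2(a), using the columns $B_0$. Let $T$ be a class with $|T|\ge\ell$, and fix $u\in T$. There are two kinds of exceptional columns in $B_0$.

- Fewer than $\ell$ columns are locked in less than a $\tau+7\gamma/8$ fraction of $T$, by Lemma 1(a).
- At most $\gamma|B_0|/50$ columns have a true sign different from that of $G_u$ in more than a $\gamma/2$ fraction of $T$, by Markov's inequality.

In every other column, $A$ agrees with $G_u$ on at least a $\tau\ge1/2+\gamma$ fraction of $T$. The majority of $q_2$ random rows of $T$ is wrong in such a column with probability at most $\gamma/50$. So some candidate $c$ differs from $G_u$ on at most $\gamma|B_0|/20$ columns of $B_0$.

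By Lemma 1(a), all but fewer than $\ell$ rows of $T$ are locked on at least a $\tau+7\gamma/8$ fraction of $B_0$. Each of these rows agrees with $c$ on at least
$$(\tau+7\gamma/8-\delta-\gamma/20)|B_0|\ge\tau|B|$$
columns.

Thus $K_2$ candidates cover all but $K_2\ell$ vertices of $S$. By maximality, $|Y|\ge|S|-K_2\ell$. It follows that $|Y\triangle S|\le3K_2\ell$. ∎

**Lemma 10 (Certify).** *There are constants $Q,e$ with the following property. If $S$ is a domain of size $m\ge n^{1/3}/2$ and $|Y\triangle S|=O(\log n)$, then $\mathit{Certify}(Y)$ is a subset of $S$ missing at most $e$ vertices.*

*Proof.* Put $\delta=\nu\gamma/20$, $K=K(\delta)$, $Q=\lceil9K/\delta^2\rceil$ and $e=KQ$. Split the rows of $S$ into classes by Lemma 2(a), using the columns $S$.

*Accuracy.* Fix any $R$ of size $Q$. For $u\ne v$, the fixed sum $\sum_{j\in S}W^\sigma_{uj}W^\sigma_{vj}$ is $o(m)$. So the Gram matrix of $W^\sigma$ on $R\times Y$ has diagonal entries at most $|Y|$ and other entries $o(m)$. The norm of $W^\sigma$ on $R\times Y$ is therefore at most $2\sqrt{|Y|}$.

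Obtain $P$ from $M^\sigma$ by replacing the rows in $R\cap S$ by class representatives, and the other rows by zero. Then
$$|P-M^\sigma|\le\delta Qm+o(m),\qquad \|P\|_*\le\sqrt{KQ|Y|}.$$
Lemma 4 gives
$$|N^+-M^+|+|N^--M^-|\le\frac{8\delta}{\gamma}Q|Y|\le\nu Q|Y|. \tag{3}$$

*No outsider is returned.* Let $c$ be kept. By (3), some $u\in R$ has $M^{c_j}_{uj}=1$ for at least $(1-3\nu)|Y|$ columns $j$. This forces $u\in S$, and $c$ agrees with $G_u$ on all but $3\nu|Y|$ columns of $Y$.

Let $w\notin S$. The number of $j\in S$ with $(w,j)$ locked to $-G_{uj}$ is a fixed sum, so it equals $(p_m+o(1))m$. Hence $A_w$ agrees with $c$ on at most $(\tau-\gamma+3\nu+o(1))|Y|<\tau|Y|$ columns.

*Large classes are returned.* Let $T$ be a class with at least $Q$ rows, and take $R\subseteq T$. Consider the true row of any member of $R$, extended arbitrarily to $Y$. By (3), it achieves a sum of at least $(1-\delta-\nu-o(1))Q|Y|$ in step 2. So the maximizing pattern $c$ is kept.

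As above, $c$ is within $3\nu|Y|$ of $G_u$ for some $u\in R$. Every $w\in T$ is locked on $(\tau+\gamma-o(1))m$ columns of $S$, again by concentration of a fixed sum. So $A_w$ agrees with $c$ on at least $(\tau+\gamma-\delta-3\nu-o(1))|Y|\ge\tau|Y|$ columns.

Only classes with fewer than $Q$ rows can be missed. They contain at most $KQ$ vertices in total. ∎

We can now analyse Algorithm 1. We claim that at all times, every domain either lies entirely in $V'$ or has at most $e$ vertices there.

Suppose a set $B\subseteq V'$ of size at least $n^{1/3}$ passes. By Lemma 8 it has at least $n^{1/3}/2$ vertices in some domain $S$, which must therefore lie entirely in $V'$. By Lemmas 9 and 10, the iteration deletes all but at most $e$ vertices of $S$, and nothing else. This maintains the claim. It also shows that no domain is processed twice.

By Lemmas 7 and 8, the loop continues as long as an unprocessed domain of size at least $\kappa\sqrt n$ remains. This proves Theorem 1, except for its last sentence.

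### 6.6 Proof of Theorem 1: exact recovery when $\varphi=0$

In this section and the next, *Complete* receives a set $Y\subseteq S$ with $|S\setminus Y|\le e$, where $m=|S|\ge n^{1/3}/2$.

A *signed $l$-tuple* consists of distinct vertices $x_1,\dots,x_l\in S$ and signs $\sigma_1,\dots,\sigma_l$. Its *cell* is
$$\Gamma=\{y\in S\setminus\{x_1,\dots,x_l\}:G_{x_iy}=\sigma_i\text{ for all }i\}.$$

Let $w\in\{\pm1\}^h$ be a word that is never spelled. Put $\alpha=(\gamma/20)^{2h}$ and $\beta=\alpha^{2h}/(2h)$. A signed tuple *decides* $u$ if its cell has size at least $\alpha m$ and $G_u$ takes a single value on at least a $1-\gamma/4$ fraction of the cell.

**Lemma 11.** *For every $u\in S$ there is $l<2h$ such that at least $\beta m^l$ signed $l$-tuples decide $u$.*

*Proof.* We extend the empty tuple at random until it decides $u$. Suppose that the current tuple has a cell $\Gamma$ of size at least $\alpha m$ and does not decide $u$. Then both sets $\Gamma^a=\{y\in\Gamma\setminus\{u\}:G_{uy}=a\}$, for $a=\pm1$, have size at least $\gamma|\Gamma|/5$.

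There is a sign $\sigma$ such that, in each $\Gamma^a$, at least a third of the vertices $x$ satisfy $G_{xy}=\sigma$ for at least $\gamma|\Gamma|/20$ other vertices $y\in\Gamma$.

- For graphs, take the majority sign between $\Gamma^+$ and $\Gamma^-$. On each side, at least a third of the vertices have this sign towards at least a quarter of the other side.
- For tournaments, take $\sigma=+1$. In a tournament on $z$ vertices, at most $z/2+1$ vertices have outdegree below $z/4$. Apply this inside each $\Gamma^a$.

If the sign $\sigma$ has been used $i$ times so far, choose such a vertex $x$ uniformly from $\Gamma^{w_{i+1}}$, and append $(x,\sigma)$.

The vertices appended with sign $\sigma$ form a $\sigma$-chain on which $u$ spells a prefix of $w$. So neither sign can be used $h$ times, and the process stops after at most $2h-2$ steps. Each step shrinks the cell by a factor of at most $20/\gamma$. Thus all cells have size at least $\alpha m$, and each step has at least $\alpha m$ choices.

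Some stopping time $l$ has probability at least $1/(2h)$. Each signed $l$-tuple is reached with probability at most $(\alpha m)^{-l}$. The lemma follows. ∎

> **Complete, for $\varphi=0$**
> Run $\mathit{Fit}(Y,Y,\sqrt{|Y|}\log n)$, and let $\hat G_{xy}$ be the sign $\sigma$ with the larger $N^\sigma_{xy}$. Compute estimated cells inside $Y$ from $\hat G$. Return every $u\in V$ for which, for some $l<2h$, at least $\beta|Y|^l/2$ signed $l$-tuples from $Y$ satisfy both conditions:
> 1. the estimated cell has size at least $\alpha|Y|/2$;
> 2. $A_u$ takes a single value on at least a $\tau$ fraction of it.

By Lemma 5, $\hat G$ has $o(m^2)$ wrong entries. So all but $o(m)$ of its rows have $o(m)$ errors. Consequently, all but $o(m^l)$ signed $l$-tuples lie in $Y$ and have an estimated cell within $o(m)$ of the true cell $\Gamma$.

Consider such a tuple. Counts of locked entries between a vertex and a true cell are fixed sums, so:

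- if $u\notin S$, then $A_u$ takes each value at most $(\tau-\gamma)|\Gamma|+o(m)$ times on $\Gamma$;
- if the tuple decides $u\in S$, then $A_u$ takes one value at least $(\tau+3\gamma/4)|\Gamma|-o(m)$ times on $\Gamma$.

Thus only $o(m^l)$ tuples support an outsider. By Lemma 11, every $u\in S$ is supported by $(\beta-o(1))m^l$ tuples for some $l$. Hence *Complete* returns exactly $S$. ∎

### 6.7 Proof of Theorem 2

Let $t=\varphi+1$, and let $w$ be a word of length $h$ over $\{\pm1\}^t$ that is never spelled. Put
$$r=t+2h,\qquad \mu=2^{-t}3^{-2h}/100.$$

> **Complete, for the unbiased model**
> Return the union of all sets $U\subseteq V$ with $1\le|U|\le r$ and
> $$\Big|\sum_{j\in Y}\prod_{u\in U}A_{uj}\Big|\ge\tfrac12\,\mu\,(1-2p_u)^r\,|Y|.$$

Replacing $Y$ by $S\setminus U$ changes this sum by $O(1)$ and makes it a fixed sum. If $U\not\subseteq S$, its mean is zero. So the output is contained in $S$.

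If $U\subseteq S$ and $S$ has flip rate $p_i$, the mean is $(1-2p_i)^{|U|}\sum_{j\in S\setminus U}\prod_{u\in U}G_{uj}$. Therefore, whenever $U\subseteq S$ has at most $r$ vertices and contains a vertex that was not returned,
$$\Big|\sum_{j\in S}\prod_{u\in U}G_{uj}\Big|\le\mu m. \tag{4}$$

Suppose that distinct $u_1,\dots,u_t\in S$ are not returned. From now on, exclude them from all tuples and cells. The *letter* of a vertex $y$ is $(G_{u_1y},\dots,G_{u_ty})$.

Consider the cell $\Gamma$ of a tuple of length less than $2h$, and a letter $a$. Apart from $O(1)$ values of $y$, the indicator that $y$ lies in $\Gamma$ and has letter $a$ is
$$\prod_i\frac{1+\sigma_iG_{x_iy}}2\ \prod_{k=1}^t\frac{1+a_kG_{u_ky}}2 .$$
Expand the product and sum over $y$. The terms involving no $u_k$ give $2^{-t}|\Gamma|+O(1)$. The other terms obey (4), and their coefficients have total absolute value at most 1. Hence
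$$\Big|\,\#\{y\in\Gamma\text{ with letter }a\}-2^{-t}|\Gamma|\,\Big|\le2\mu m. \tag{5}$$

We now spell $w$. Start with the empty tuple. Suppose that the current tuple has length $l\le2h-2$, and that its cell $\Gamma$ has size $z\ge3^{-l}(m-t)$. Then $2\mu m\le2^{-t}z/50$.

Choose $\sigma$ so that at least $z(z-1)/2$ ordered pairs $(x,y)$ of distinct vertices of $\Gamma$ have $G_{xy}=\sigma$. If $\sigma$ has been used $i$ times so far, let $a=w_{i+1}$.

For each $y\in\Gamma$, the set $\{x\in\Gamma\setminus\{y\}:G_{xy}=\sigma\}$ is the cell of a tuple of length $l+1$, by symmetry or skew-symmetry. Apply (5) to these cells and sum over $y$. The number of our pairs in which $x$ has letter $a$ is at least
$$2^{-t}\big(z(z-1)/2-z^2/50\big).$$
By (5) again, at most $1.02\cdot2^{-t}z$ vertices of $\Gamma$ have letter $a$. So one of them, say $x$, has $G_{xy}=\sigma$ for at least $z/3$ other vertices $y\in\Gamma$. Append $(x,\sigma)$. The new cell has size at least $z/3$.

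Within $2h-1$ steps, one sign is used $h$ times. The corresponding vertices form a chain on which $u_1,\dots,u_t$ spell $w$, a contradiction. So at most $t-1=\varphi$ vertices are missed. ∎

### 6.8 Proof of Theorem 3

Let $S$ be the domain.

*Exhaustive search.* Put $\ell'=\lceil\ell/c_0\rceil$. Call a set *structured* if each of its $\ell'$-element subsets contains a dense pair.

By Lemma 3, $S$ is structured. By Lemma 1(b), a structured set has fewer than $\ell'$ vertices outside $S$. A largest structured set $E$ has $|E|\ge|S|$, and so $|E\triangle S|<2\ell'$.

*Polynomial time.* We use Lemma 7 with $\kappa/2$ in place of $\kappa$. Put $c'=\gamma c_0^2/16$ and start with $V'=V$. One round proceeds as follows.

1. For each $B$ listed by $\mathit{Seeds}(V')$ and each sign $\sigma$, apply (T4) with accuracy $c'$ to $Z^\sigma-\tau$ on $B\times B$. This gives sets $X,Y$.
2. Remove from $X$ every row whose sum over $Y$ is not positive.
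3. Among the resulting pairs, choose one that maximizes $\min(|X|,|Y|)$. If this minimum is at least $\ell$, move $X$ from $V'$ to the output set.

By Lemma 1(b), each round moves fewer than $\ell$ outsiders.

Suppose that $m=|S\cap V'|\ge\kappa\sqrt n/2$. By Lemma 7, some listed set $B$ has size at least $cm$ and has at least half of its vertices in $S$. By Lemma 3, the optimum in step 1 for this $B$ and one of the signs is at least
$$\frac\gamma2\Big(\frac{c_0|B|}{2}\Big)^2=2c'|B|^2.$$
The pair found has value at least $c'|B|^2$, and step 2 does not lower this value. So both its sides have size at least $c'|B|$. The round therefore removes a constant fraction of $S\cap V'$.

Run $C\log n$ rounds, for a sufficiently large constant $C$. The output set then misses fewer than $\kappa\sqrt n/2$ vertices of $S$ and contains $O(\log^2n)$ outsiders. ∎

### 6.9 Proof of Theorem 4

We construct random instances. Averaging then gives fixed instances.

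*Part (a) and the first claim of (b).* Take $F$ and $\sigma$ from Lemma 2(b), with $|F|=t$. Fix a $\sigma$-chain on $s-t$ vertices, and reveal it to the algorithm. Place $F$ on a uniformly random ordered tuple among the other $N=n-s+t\ge n/2$ vertices. Join this tuple to the chain by random signs. The chain and the tuple form the domain.

Compare this with the experiment in which the tuple is independent of $A$, and all pairs not inside the chain are fair coins. Our instance is that experiment conditioned on the tuple inducing $F$, an event of probability $2^{-\binom t2}$.

Let $E$ be the output set containing the most chain vertices, with the chain vertices removed. For every $r\ge1$,
$$\Pr\big[\,|E|<2t\text{ and }E\text{ contains at least }r\text{ vertices of the tuple}\,\big]\le2^{\binom t2}\binom{2t}{r}\Big(\frac tN\Big)^r .$$

An error below $t$ implies this event with $r=1$. For fixed $t$ the bound is $O(1/n)$, which proves (a).

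If $\varphi=\infty$, take $t=\lfloor\frac12\log_2n\rfloor$. An error below $t/2$ implies the event with $r=\lceil t/2\rceil$. The bound is then at most $(16t2^t/N)^{t/2}=o(1)$.

*The second claim of (b).* Take a $\sigma$-chain $S_1$ and a $\sigma'$-chain $S_2$, each of size $m=\lfloor n/2\rfloor$, with random signs between them. By Lemma 2(b), this input has two explanations with the same distribution. Either $S_1\cup S_2$ is one domain, or $S_1$ and $S_2$ are two domains.

A family of disjoint sets cannot have error below $m/2$ on all three of $S_1$, $S_2$ and $S_1\cup S_2$. Indeed, the set approximating the union would intersect both of the other approximating sets. It would then equal both, which is impossible. So the algorithm fails with probability at least $1/2$ under one of the two explanations.

*Part (c).* Given a graph on $[N]$ and a sign $\sigma'$, define $A_{ij}$ for $i<j$ to be $\sigma'$ if $ij$ is an edge and $-\sigma'$ otherwise. A planted clique of size $m$ becomes a $\sigma'$-chain, and all other pairs are fair coins.

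Suppose that we can find a set within $m/20$ of this chain. In the original graph, that set has at least $m/2$ vertices and edge density at least $3/4$. For $m=N^{\Omega(1)}$, with high probability $G(N,1/2)$ has no such set. So checking the output sets distinguishes the two distributions.

For the first claim, choose $\sigma'$ so that $\mathcal F$ contains all $\sigma'$-chains. This is possible by Lemma 2(b) with $t=0$.

For the second claim, take $\sigma,\sigma'$ from Lemma 2(b), and let $m=\lfloor N^{1/2-\eta/2}\rfloor$. Add a $\sigma$-chain on $N$ new vertices, joined to the old vertices by fair coins, so that $n=2N$. The two chains together form one domain from $\mathcal F$, of size greater than $\sqrt n$. An error of at most $n^{1/2-\eta}\le m/20$ reveals the old chain to the required accuracy. ∎

### 6.10 Time complexity of the algorithms

Algorithm 1 processes each domain at most once, and the algorithm of Theorem 3 has $O(\log n)$ rounds. Each subroutine enumerates tuples of bounded length and solves polynomially many semidefinite programs over a box.

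It suffices to solve these programs to additive accuracy $1/n$. This adds $1/n$ to the right sides of Lemma 4 and of (2). It has no effect on the arguments, because the optimum value in our application of Lemma 6 is $\Omega(n)$.

The total running time is $n^{O(1)}$, with an exponent depending on $\mathcal F,p_u,p_m$ and $\kappa$. The algorithms never test membership in $\mathcal F$. They use only constants derived from one word that is never spelled or, in Theorem 3, from one forbidden gadget.
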